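\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\MIN}{{\small\textsf{MIN}}}
\newcommand{\MAX}{{\small\textsf{MAX}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf Averaging without ergodicity conditions for zero-sum differential games with polyhedral fast dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaging of a zero-sum differential game with two time scales usually relies on an ergodicity condition.
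We show that no such condition is needed when the fast state moves on a torus of any dimension, with a velocity depending only on the actions, and the action spaces are finite (or are polytopes on which this velocity is affine).
For bounded Lipschitz data and a terminal payment depending only on the slow state, the values converge locally uniformly, to a limit which may depend on the fast state.
This yields a two-scale homogenization theorem for piecewise affine Hamiltonians with constant slopes and almost periodic payments, without coercivity, convexity or nonresonance.
We also show that the fast game has a uniform value.
The proofs rest on a flatness property of the contact between two arbitrary compact sets.
Both conclusions can fail for general compact action spaces.
\end{abstract}

\noindent{\bf Keywords.}
Zero-sum differential games, mean payoff, uniform value, singular perturbations, homogenization, Hamilton--Jacobi equations, dominions.

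\section{Introduction}

\paragraph{Motivation}
The long-run behavior of a zero-sum game is best understood when the game is {\em ergodic}, that is, when its mean payoff is the same from all initial states.
For a finite state space, Akian, Gaubert and Hochart~\cite{AGH15} gave an ergodicity condition in terms of a pair of hypergraphs.
It says that the players have no disjoint {\em dominions}, a dominion being a set in which one player can keep the state~\cite{AGH20}.
They pointed to differential games as a difficult case, referring to the work of Cardaliaguet~\cite{Car10} on translation invariant dynamics on the two-dimensional torus.

For differential games, ergodicity matters for a second reason.
It is the hypothesis behind the averaging and homogenization theory of Hamilton--Jacobi equations~\cite{LPV,Eva92,AB03,AB10}.
When it fails, there is no effective Hamiltonian, and the usual proofs of convergence do not apply.
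For games with finitely many states, we know what can replace ergodicity.
The mean payoff exists as soon as the action spaces are finite~\cite{BK76,MN81}, whereas compactness is not enough~\cite{Vig13}.
We ask whether the same principle governs the averaging of differential games.

\paragraph{Main result}
We answer positively when the fast dynamics is translation invariant.
Consider the equation
\begin{equation}\label{eq:HJ}
\partial_t u^\eps=\min_{a\in A}\max_{b\in B}\Big(\frac1\eps f^{ab}\cdot D_yu^\eps+g^{ab}(x,y)\cdot D_xu^\eps+r^{ab}(x,y)\Big),\qquad u^\eps(0,x,y)=u_0(x),
\end{equation}
where $x\in\R^l$, $y\in\T^n=\R^n/\Z^n$, and the data are bounded and Lipschitz.
Theorem~\ref{thm:main} shows that $u^\eps$ converges locally uniformly as $\eps\to0$ if $A$ and $B$ are finite, or if they are polytopes and $f$ is affine.
The dimension $n$ is arbitrary, and nothing is assumed about controllability or about the arithmetic of the vectors $f^{ab}$.
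Corollary~\ref{cor:homog} is the resulting homogenization theorem, for finitely many actions and almost periodic payments.
Under the assumptions of Theorem~\ref{thm:main}, the fast game also has a uniform value, which is characterized at each state by a one-sided form of the ergodic equation (Theorem~\ref{thm:mean}).

\paragraph{Related results}
Alvarez and Bardi~\cite{AB03,AB10} proved convergence for much more general equations than~\eqref{eq:HJ}, assuming that the fast game is ergodic.
Hochart~\cite{Hoc21} showed that, for translation invariant dynamics, ergodicity for all payments amounts to the absence of disjoint dominions.
Our results are of interest when such dominions exist.
Without ergodicity, the mean payoff was shown to exist by Cardaliaguet~\cite{Car10} for a class of planar Hamiltonians, and by Quincampoix and Renault~\cite{QR11} for nonexpansive one-player problems.

Our proof compares the behavior of the two players along unrelated sequences of time scales.
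We translate a dominion of one player until it touches a dominion of the other.
Near the contact set, only velocities tangent to both sets matter.
This suggests an induction on the dimension, but the tangent hyperplane may wind densely around the torus.
Theorem~\ref{thm:flat} removes this obstacle: for a suitable translation, the contact set lies locally in a single hyperplane.
Its proof combines the covering technique of Ewald, Larman and Rogers~\cite{ELR70} (see also~\cite{BL88}) with the noncrossing of midpoints familiar from optimal transport~\cite{McC97}.

Section~\ref{sec:prelim} collects definitions and standard tools.
In Section~\ref{sec:main}, we derive the results from an intersection theorem for dominions, which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:compar} discusses earlier work and gives two examples.

\section{Preliminaries on zero-sum differential games}\label{sec:prelim}

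\subsection{Games with two time scales}
The action spaces $A$ of Player \MIN\ and $B$ of Player \MAX\ are compact metric spaces.
When the actions are $a$ and $b$, the state $(x,y)\in\R^l\times\T^n$ evolves by
\[
\dot x=g^{ab}(x,y),\qquad \dot y=\eps^{-1}f^{ab}.
\]
In horizon $t$, Player \MIN\ pays $\int_0^t r^{a_sb_s}(x_s,y_s)\,ds+u_0(x_t)$ to Player \MAX.
Throughout, $f,g,r,u_0$ are bounded and Lipschitz in all their arguments.
Player \MIN\ chooses a measurable control, and Player \MAX\ answers by a nonanticipating strategy.
The value $u^\eps(t,x,y)$ is the supremum over these strategies of the infimum of the payoff over these controls.
It is the viscosity solution of~\eqref{eq:HJ}, see~\cite{ES84}.

For given controls, the difference of two fast trajectories is constant in time.
By Gronwall's lemma, and since $u_0$ does not depend on $y$, the functions $u^\eps$ are bounded and Lipschitz on $[0,T]\times\R^l\times\T^n$, uniformly in $\eps$, for every $T$.
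So the issue is the uniqueness of their limit points.
We shall use the following assumption.
\begin{itemize}
\item[(P)] Either $A$ and $B$ are finite, or they are convex polytopes and $(a,b)\mapsto f^{ab}$ is affine.
\end{itemize}

\subsection{The ergodic equation and certificates}
The induction requires state spaces of the form $M=\R^d/\Lambda$, where $\Lambda$ is a discrete subgroup of any rank.
A {\em Hamiltonian} on $M$ is a function
\begin{equation}\label{eq:H}
H(y,p)=\min_{a\in A}\max_{b\in B_a}\big(f^{ab}\cdot p+r^{ab}(y)\big),\qquad y\in M,\ p\in\R^d,
\end{equation}
where the $f^{ab}$ and $r^{ab}$ are uniformly bounded, and the $r^{ab}$ have a common Lipschitz constant $L$.
It is {\em polyhedral} if the sets $A$ and $B_a$ are finite.

\begin{lemma}\label{lem:approx}
Assume (P), with $B_a=B$ and $r$ Lipschitz in $(y,a,b)$.
Then $H$ is a uniform limit of polyhedral Hamiltonians on $M\times\R^d$.
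\end{lemma}
\begin{proof}
In the case of polytopes, triangulate $A$ and $B$ with mesh $\eta$.
Consider the sum of an affine function and a Lipschitz function.
Restricting it to the vertices changes its extrema by $O(\eta)$, whatever the affine function is.
Since $f^{ab}$ is the sum of affine functions of $a$ and of $b$, this applies to the maximum in~\eqref{eq:H}, and then to the minimum.
\end{proof}

The {\em ergodic equation} is $H(y,Dv)=c$.
We only use its one-sided forms.
If $v$ is upper semicontinuous (u.s.c.) with values in $[-\infty,\infty)$, we write $D^+v(y)$ for its Fr\'echet superdifferential, taken to be empty when $v(y)=-\infty$.

\begin{definition}
A u.s.c.\ function $v$ is a {\em $c$-certificate of} \MAX\ at $y$ if $H(y,p)\ge c$ for all $p\in D^+v(y)$.
It is a {\em $c$-certificate of} \MIN\ at $y$ if $H(y,-p)\le c$ for all $p\in D^+v(y)$.
\end{definition}

The next lemma gathers standard facts on viscosity solutions, see~\cite{BCD97}.

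\begin{lemma}\label{lem:tools}
Let $H$ be a Hamiltonian on $M$.
\begin{enumerate}
\item Let $v,v'$ be u.s.c., and let $v+v'$ have a finite local maximum at $\bar y$.
Assume that $v$ is a $c$-certificate of \MAX\ at $y$ whenever $(y,v(y))$ is close to $(\bar y,v(\bar y))$, and that $v'$ is a $c'$-certificate of \MIN\ at $y$ whenever $(y,v'(y))$ is close to $(\bar y,v'(\bar y))$.
Then $c\le c'$.
\item Let $c\in\R$, and let $\psi^-\le\psi^+$ be continuous on $M$.
There are u.s.c.\ functions $w,w'$ with $\psi^-\le-w'\le w\le\psi^+$, such that $w$ is a $c$-certificate of \MAX\ on $\{w>\psi^-\}$ and $w'$ is a $c$-certificate of \MIN\ on $\{-w'<\psi^+\}$.
\item Let $v$ be bounded and u.s.c., and let $\hat v(y)=\max_{|\xi|\le R}(v(y+\xi)-\lambda|\xi|^2)$ with $\lambda\ge0$.
If $p\in D^+\hat v(y)$ and $\xi$ is a maximizer, then $p\in D^+v(y+\xi)$.
If moreover $\xi\neq0$, then $p=t\xi$ for some $t\ge2\lambda$.
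\item Assume that all $f^{ab}$ are parallel to a hyperplane $\Pi$.
Let $v$ be bounded and u.s.c.\ on an open subset of $\R^d$, and a $c$-certificate of a player on $\{v>0\}$.
Then its restriction to $\Pi$ has the same property, for the Hamiltonian defined by~\eqref{eq:H} on $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(x_k,y_k)$ maximize $v(x)+v'(y)-k|x-y|^2-|x-\bar y|^2$ near $(\bar y,\bar y)$.
Then $x_k,y_k\to\bar y$, $v(x_k)\to v(\bar y)$ and $v'(y_k)\to v'(\bar y)$.
With $p_k=2k(x_k-y_k)$, we get $H(x_k,p_k+2(x_k-\bar y))\ge c$ and $H(y_k,p_k)\le c'$.
As $H$ is globally Lipschitz, $c\le c'$.

(ii) The functions $\psi^-$ and $\psi^+$ are a subsolution and a supersolution of
\[
\max\big\{u-\psi^+,\ \min\{u-\psi^-,\ c-H(y,Du)\}\big\}=0 .
\]
Perron's method~\cite{Ish87} gives a function $u$ between them whose upper envelope $u^*$ is a subsolution and whose lower envelope $u_*$ is a supersolution.
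Take $w=u^*$ and $w'=-u_*$.

(iii) The first claim follows from $\hat v(y+u)\ge v(y+u+\xi)-\lambda|\xi|^2$.
We also have $\hat v(y+u)\ge v(y+\xi)-\lambda|\xi-u|^2$ if $|\xi-u|\le R$.
Hence $(p-2\lambda\xi)\cdot u\ge0$ whenever $\xi\cdot u>0$, which gives the second claim.

(iv) Let $\phi$ be a $C^1$ function, constant in the direction normal to $\Pi$, such that $v-\phi$ has a strict local maximum on $\Pi$ at a point $\bar y$ with $v(\bar y)>0$.
The maximizers $y_k$ of $v-\phi-k\dist(\cdot,\Pi)^2$ near $\bar y$ satisfy $y_k\to\bar y$ and $v(y_k)\to v(\bar y)$.
The gradient of the last term does not affect $H$, so the inequality at $y_k$ passes to the limit.
\end{proof}

\section{Averaging without ergodicity conditions}\label{sec:main}

\subsection{Dominions associated with a Hamiltonian}
We attach a payoff level to the notion of dominion.
Informally, from near a $c$-dominion, a player can beat the rate $c$ by an arbitrarily large total amount before the state moves away from this set.

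\begin{definition}\label{def:dom}
Let $U\subset M$ be open.
A set $J\subset U$ is a {\em $c$-dominion} of a player in $U$ if there are bounded u.s.c.\ functions $v_k:U\to[0,\infty)$ such that:
\begin{enumerate}
\item $v_k$ is a $c$-certificate of this player on $\{v_k>0\}$;
\item $\sup_Ov_k\to\infty$ for every open set $O\subset U$ which meets $J$;
\item each point of $U\setminus J$ has a neighborhood on which $v_k=0$ for all large $k$.
\end{enumerate}
\end{definition}
Such a set is closed in $U$, and may be empty.
We call {\em blow-up set} of a sequence $(v_k)$ the set of points all of whose neighborhoods $O$ satisfy $\sup_Ov_k\to\infty$.

\begin{lemma}\label{lem:extract}
Let $v_k:U\to\R$ be bounded and u.s.c., and a $c$-certificate of a given player on $\{v_k>0\}$.
Then $(v_k)$ has a subsequence whose blow-up set $J$ is a $c$-dominion of this player, and which is locally bounded above on $U\setminus J$.
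\end{lemma}
\begin{proof}
Pass to a subsequence along which $\sup_Ov_k$ converges in $[-\infty,\infty]$ for every $O$ in a countable base of $U$.
Choose $t_k\ge0$ tending to infinity so slowly that $\sup_Ov_k-t_k\to\infty$ for each $O$ in the base for which the limit is $+\infty$.
The functions $(v_k-t_k)^+$ satisfy Definition~\ref{def:dom}.
\end{proof}

All our results come from the following local statement, proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:inter}
Let $H$ be a polyhedral Hamiltonian on $M$, let $U\subset M$ be open, and let $c>c'$.
Let $J$ be a $c$-dominion of \MAX\ and $I$ a $c'$-dominion of \MIN\ in $U$.
If $I\cap J$ is compact, then it is empty.
\end{theorem}
Since the inequality $c>c'$ is strict, the conclusion extends to uniform limits of polyhedral Hamiltonians, and so to those of Lemma~\ref{lem:approx}.

\subsection{Convergence of the values}
We can now state the main theorem.

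\begin{theorem}\label{thm:main}
Let $f,g,r,u_0$ be bounded and Lipschitz, and assume (P).
Then the solution $u^\eps$ of~\eqref{eq:HJ} converges locally uniformly on $[0,\infty)\times\R^l\times\T^n$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Let $u$ and $u'$ be locally uniform limits along sequences $\eps_k\to0$ and $\eps_k'\to0$.
It suffices to show that $u\le u'$.
Suppose that $u>u'$ at some point with $t<T$.

{\em Doubling the slow variables.}
Write $\theta=(t,x)$, $\theta'=(t',x')$ and
\[
\Psi(\theta,\theta')=\frac{|\theta-\theta'|^2}{2\alpha}+\frac{\gamma}{T-t}+\alpha\sqrt{1+|x|^2}.
\]
Let $(\bar\theta,\bar\theta',\bar y)$ maximize $u(\theta,y)-u'(\theta',y)-\Psi(\theta,\theta')$ subject to $0\le t<T$ and $0\le t'\le T$.
We fix $\gamma>0$ so small that the maximum stays above a positive constant as $\alpha\to0$.
The functions $u,u'$ are bounded, Lipschitz, and equal at time $0$.
Hence $|\bar\theta-\bar\theta'|=O(\alpha)$, and $\bar t,\bar t'\in(0,T)$ for small $\alpha$.

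Set $(\tau,P)=D_\theta\Psi(\bar\theta,\bar\theta')$, $(\tau',P')=-D_{\theta'}\Psi(\bar\theta,\bar\theta')$ and $\eta=\gamma/(4T^2)$.
Then $\tau-\tau'\ge4\eta$, $|P-P'|\le\alpha$ and $P'=O(1)$.
Define
\[
H(y,p)=\min_{a\in A}\max_{b\in B}\big(f^{ab}\cdot p+g^{ab}(\bar x,y)\cdot P+r^{ab}(\bar x,y)\big).
\]
We fix $\alpha$ so small that replacing $(\bar x,P)$ by $(\bar x',P')$ changes $H$ by at most $\eta$.

{\em Freezing the slow variables.}
Let $\theta$ and $\theta'$ range over small closed balls centered at $\bar\theta$ and $\bar\theta'$.
For large $\lambda$, the functions
\[
\phi(\theta)=(\tau,P)\cdot(\theta-\bar\theta)+\lambda|\theta-\bar\theta|^2,\qquad
\phi'(\theta')=(\tau',P')\cdot(\theta'-\bar\theta')-\lambda|\theta'-\bar\theta'|^2
\]
satisfy $\phi(\theta)-\phi'(\theta')\ge\Psi(\theta,\theta')-\Psi(\bar\theta,\bar\theta')+|\theta-\bar\theta|^2+|\theta'-\bar\theta'|^2$.
With $\mu=u(\bar\theta,\bar y)-u'(\bar\theta',\bar y)$, we deduce that for all $y$,
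\begin{equation}\label{eq:freeze}
\big(u(\theta,y)-\phi(\theta)\big)+\big(\phi'(\theta')-u'(\theta',y)\big)\le\mu-|\theta-\bar\theta|^2-|\theta'-\bar\theta'|^2 .
\end{equation}
The functions
\[
h_k(y)=\max_\theta\big(u^{\eps_k}(\theta,y)-\phi(\theta)\big),\qquad h_k'(y)=\max_{\theta'}\big(\phi'(\theta')-u^{\eps_k'}(\theta',y)\big)
\]
converge uniformly on $\T^n$ to continuous functions $h,h'$, and $h(\bar y)+h'(\bar y)=\mu$.

For $\beta>0$, let $U=\{h+h'>\mu-3\beta\}$.
By~\eqref{eq:freeze}, for large $k$ and all $y\in U$, the maximizers $\theta,\theta'$ above are within $2\sqrt\beta$ of $\bar\theta,\bar\theta'$.
For small $\beta$ they are interior.
Then $p\in D^+h_k(y)$ implies $(D\phi(\theta),p)\in D^+u^{\eps_k}(\theta,y)$, and $p\in D^+h'_k(y)$ implies that $(D\phi'(\theta'),-p)$ is a subgradient of $u^{\eps_k'}$ at $(\theta',y)$.
Hence, if $\beta$ is small enough, equation~\eqref{eq:HJ} shows that for large $k$,
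\[
v_k=\frac{h_k-h(\bar y)+\beta}{\eps_k}\qquad\text{and}\qquad v_k'=\frac{h'_k-h'(\bar y)+\beta}{\eps'_k}
\]
are a $(\tau-\eta)$-certificate of \MAX\ and a $(\tau'+2\eta)$-certificate of \MIN\ on $U$, for the Hamiltonian $H$.

Let $J$ and $I$ be the dominions which Lemma~\ref{lem:extract} extracts from these two sequences.
Both contain $\bar y$.
Moreover $h\ge h(\bar y)-\beta$ on $J$ and $h'\ge h'(\bar y)-\beta$ on $I$.
So $I\cap J$ is a closed subset of the compact set $\{h+h'\ge\mu-2\beta\}\subset U$.
As $\tau-\eta>\tau'+2\eta$, this contradicts Theorem~\ref{thm:inter}.
\end{proof}

Because $n$ is arbitrary, the theorem applies to almost periodic media, in the sense of Bohr.

\begin{corollary}\label{cor:homog}
Let $A,B$ be finite, let $f^{ab}\in\R^l$, and let $\ell^{ab}:\R^l\to\R$ be almost periodic.
Let $u_0$ be bounded and Lipschitz, and let $w^\eps$ solve
\[
\partial_tw^\eps=\min_{a\in A}\max_{b\in B}\big(f^{ab}\cdot Dw^\eps+\ell^{ab}(x/\eps)\big),\qquad w^\eps(0,\cdot)=u_0 .
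\]
There is a continuous function $W(t,x,\xi)$, almost periodic in $\xi$, such that $w^\eps(t,x)-W(t,x,x/\eps)\to0$ locally uniformly as $\eps\to0$.
\end{corollary}
\begin{proof}
Let $W^\eps(t,x,\xi)$ be the value of the game starting from $x$, with velocities $f^{ab}$, running payments $\ell^{ab}(\xi+(x_s-x)/\eps)$ and terminal payment $u_0$.
Then $w^\eps(t,x)=W^\eps(t,x,x/\eps)$.

If the $\ell^{ab}$ are trigonometric polynomials, then $\ell^{ab}(\xi)=r^{ab}(\Theta\xi)$ for a linear map $\Theta:\R^l\to\R^n$ and smooth functions $r^{ab}$ on $\T^n$.
In this case $W^\eps(t,x,\xi)=u^\eps(t,x,\Theta\xi)$, where $u^\eps$ solves~\eqref{eq:HJ} with slow velocities $f^{ab}$ and fast velocities $\Theta f^{ab}$.
By Theorem~\ref{thm:main}, $W^\eps$ converges, uniformly in $\xi$ and locally uniformly in $(t,x)$, to a function which is almost periodic in $\xi$.
The general case follows by uniform approximation, since a change of size $\eta$ in the payments changes $W^\eps$ by at most $t\eta$.
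\end{proof}

\subsection{The mean payoff}
We now consider the fast game alone, with dynamics $\dot y=f^{ab}$ on $\T^n$, payments $r^{ab}(y)$, and Hamiltonian~\eqref{eq:H}.
Say that a player {\em secures} $c$ at $y_0$ if some u.s.c.\ function $v:\T^n\to[-\infty,0]$, finite at $y_0$, is a $c$-certificate of this player at every point.

\begin{theorem}\label{thm:mean}
Let $r$ be Lipschitz, and assume (P).
For every $y_0\in\T^n$,
\[
\chi(y_0):=\sup\{c\mid\text{\MAX\ secures $c$ at $y_0$}\}=\inf\{c\mid\text{\MIN\ secures $c$ at $y_0$}\}.
\]
This number is the uniform value at $y_0$.
More precisely, for every $\eta>0$ there are a constant $C$, a strategy of \MAX\ under which the total payment up to time $t$ is at least $(\chi(y_0)-\eta)t-C$, and a strategy of \MIN\ under which it is at most $(\chi(y_0)+\eta)t+C$, for all $t\ge0$ and whatever the opponent does.
\end{theorem}
\begin{proof}
If $v$ and $v'$ show that \MAX\ secures $c$ and \MIN\ secures $c'$ at $y_0$, then $v+v'$ has a finite maximum, and $c\le c'$ by Lemma~\ref{lem:tools}(i).
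So the supremum is at most the infimum.

Next, fix $c$, and let $w_k,w_k'$ be given by Lemma~\ref{lem:tools}(ii) with $\psi^-=-k$ and $\psi^+=0$.
If $w'_k(y_0)\to\infty$, then $y_0$ lies in a $c$-dominion of \MIN\ in $\T^n$, by Lemma~\ref{lem:extract}.
Otherwise $w_k(y_0)$ is bounded below along a subsequence.
The upper relaxed limit of $w_k$ along this subsequence is then finite at $y_0$.
It is a $c$-certificate of \MAX\ everywhere, by the stability of subsolutions and because the obstacle $-k$ tends to $-\infty$.
Thus, either \MAX\ secures $c$ at $y_0$, or $y_0$ lies in a $c$-dominion of \MIN.
The obstacles $0$ and $k$ give the same alternative with the players exchanged.
If two numbers $c'<c$ were strictly between the supremum and the infimum, $y_0$ would lie in a $c$-dominion of \MAX\ and in a $c'$-dominion of \MIN.
Theorem~\ref{thm:inter}, with $U=\T^n$, excludes this.

The strategies are obtained by extremal aiming~\cite{KS88}.
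Let $v$ show that \MAX\ secures $c$ at $y_0$.
Put $\psi(\xi)=(\eta^2-|\xi|^2)^{-1}$ and
\[
\tilde v(y)=\sup_{|\xi|<\eta}\big(v(y+\xi)-\psi(\xi)\big)\le0 .
\]
The play proceeds in steps.
Suppose that a step starts in a state $y$ with $\tilde v(y)>-\infty$, and let $\xi$ attain the supremum.
Then $p=D\psi(\xi)\in D^+v(y+\xi)$.
During the step, \MAX\ answers each $a$, in a Borel way, by an action $b$ such that $f^{ab}\cdot p+r^{ab}(y+\xi)\ge c$.
The step is taken so short that $\xi_t=\xi+y-y_t$ satisfies $|\xi_t|<\eta$ and $|D\psi(\xi_t)-p|\,\|f\|_\infty\le\eta$.
Since $\psi(\xi)\le-\tilde v(y)$, its length can be chosen as a positive nondecreasing function of $\tilde v(y)$.

During the step, $\tilde v(y_t)\ge v(y+\xi)-\psi(\xi_t)$, with equality at the start.
The derivative of the right-hand side is at least $c-r^{a_tb_t}(y_t)-(L+1)\eta$.
Summing over the steps gives
\[
\tilde v(y_t)+\int_0^tr^{a_sb_s}(y_s)\,ds\ge\tilde v(y_0)+\big(c-(L+1)\eta\big)t .
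\]
In particular, $\tilde v(y_t)$ is bounded below on bounded time intervals, so the steps do not accumulate.
As $\tilde v\le0$, and $c<\chi(y_0)$ and $\eta$ are arbitrary, this proves the claim for \MAX.
Player \MIN\ argues in the same way from his own certificate.
During a step, he plays a constant action $a$ such that $-f^{ab}\cdot p+r^{ab}(y+\xi)\le c$ for all $b$.
\end{proof}

The normalized finite horizon and discounted values are $L$-Lipschitz.
Theorem~\ref{thm:mean} therefore implies that they converge to $\chi$ uniformly on $\T^n$.

\section{Proof of the intersection theorem}\label{sec:proof}

\subsection{A covering lemma for convex functions}
Let $\varphi$ be a convex Lipschitz function on a Euclidean space $V$ of dimension $\nu\ge1$, and let $Q$ be the closed ball of radius $\rho$ centered at $0$.
We write $|\cdot|$ for the outer Lebesgue measure of subsets of $V$.
Given $t>0$, set
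\[
\Delta(\zeta,u)=\varphi(\zeta+u)+\varphi(\zeta-u)-2\varphi(\zeta),\qquad S(\zeta)=\{u\in Q\mid\Delta(\zeta,u)\le t\}.
\]
The sets $S(\zeta)$ play the role of the Macbeath regions in~\cite{ELR70}.
They are convex and symmetric, and they contain a ball whose radius is independent of $\zeta$.
Note that $\Delta(\zeta,\lambda u)\le\lambda\Delta(\zeta,u)$ for $0\le\lambda\le1$.
Two points $\zeta,\zeta'\in Q$, with midpoint $\bar\zeta$, are called {\em neighbors} if $\varphi(\zeta)+\varphi(\zeta')-2\varphi(\bar\zeta)\le t$.
Equivalently, both belong to $\bar\zeta+S(\bar\zeta)$.

\begin{lemma}\label{lem:cover}
For all $t>0$ and $\kappa\in(0,1)$, there is a set $\mathcal E$ with $|\mathcal E|\le C\kappa$ such that $\zeta'-\zeta\in156\,\kappa^{-1}S(\zeta)$ whenever $\zeta\in Q\setminus\mathcal E$ and $\zeta'$ is a neighbor of $\zeta$.
The constant $C$ depends only on $\nu$ and $\rho$.
\end{lemma}
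\begin{proof}
We first show that
\begin{align}
\zeta\in\zeta_0+\tfrac12S(\zeta_0)&\implies S(\zeta_0)\subset4S(\zeta),\label{eq:mac1}\\
\zeta\in\zeta_0+S(\zeta_0)&\implies S(\zeta)\subset3S(\zeta_0).\label{eq:mac2}
\end{align}
Subtracting from $\varphi$ a supporting affine function at $\zeta_0$ does not change $\Delta$, and gives a nonnegative function which is at most $t$ on $\zeta_0+S(\zeta_0)$.
In~\eqref{eq:mac1}, the points $\zeta\pm u/2$ lie in this set for $u\in S(\zeta_0)$, so $\Delta(\zeta,u/2)\le2t$ and $u/4\in S(\zeta)$.
In~\eqref{eq:mac2}, the point $\zeta_0\pm u/2$ is the midpoint of $\zeta\pm u$ and $2\zeta_0-\zeta$.
For $u\in S(\zeta)$, convexity gives $\Delta(\zeta_0,u/2)\le\frac12\Delta(\zeta,u)+\Delta(\zeta_0,\zeta-\zeta_0)\le3t/2$, so $u/3\in S(\zeta_0)$.

Choose a maximal family of points $\zeta_j\in Q$ such that the sets $\zeta_j+\frac1{13}S_j$ are disjoint, where $S_j=S(\zeta_j)$.
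It is finite, and $\sum_j|S_j|\le13^\nu|2Q|$.
Let $\varphi_j\ge0$ be $\varphi$ minus a supporting affine function at $\zeta_j$.
The set
\[
\Sigma_j=\{\zeta\in\zeta_j+13S_j\mid\varphi_j(\zeta)\le3t\}
\]
is convex and contains $\zeta_j+S_j$.

For $\bar\zeta\in Q$, the set $\bar\zeta+\frac1{13}S(\bar\zeta)$ meets some $\zeta_j+\frac1{13}S_j$.
Applying~\eqref{eq:mac1} and~\eqref{eq:mac2} at a common point, we get $S(\bar\zeta)\subset12S_j$, and hence $\bar\zeta\in\zeta_j+S_j$.
On $\bar\zeta+S(\bar\zeta)$ we have $\varphi_j\le2\varphi_j(\bar\zeta)+t\le3t$.
Therefore $\bar\zeta+S(\bar\zeta)\subset\Sigma_j$, and any two neighbors lie in a common set $\Sigma_j$.

Let $\mathcal E$ be the union of the shells $\Sigma_j\setminus(\kappa\zeta_j+(1-\kappa)\Sigma_j)$.
Then $|\mathcal E|\le\nu\kappa\sum_j|\Sigma_j|\le C\kappa$.
If $\zeta,\zeta'\in\Sigma_j$ and $\zeta\notin\mathcal E$, then $\zeta+\kappa S_j\subset\Sigma_j$.
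Thus $\Delta(\zeta,\cdot)\le6t$ on $\kappa S_j$, and $S_j\subset6\kappa^{-1}S(\zeta)$.
Since $\zeta'-\zeta\in26S_j$, the lemma follows.
\end{proof}

\subsection{Flat contact between compact sets}

\begin{theorem}\label{thm:flat}
Let $X,Y\subset\R^d$ be nonempty compact sets, and let $E=\{x-y\mid x\in X,\ y\in Y\}$.
Every nonempty open set $O\subset\R^d\setminus E$ contains a point $\omega$ which has a unique nearest point $z$ in $E$, and for which the set $\{y\in Y\mid y+z\in X\}$ is contained in finitely many hyperplanes orthogonal to $z-\omega$.
\end{theorem}
\begin{proof}
Let $\Phi=-\dist(\cdot,E)$ and $Y(\omega)=\{y\in Y\mid\dist(y+\omega,X)=\dist(\omega,E)\}$.
Since $X-y'\subset E$ for $y'\in Y$, we have
\begin{equation}\label{eq:cross}
\Phi(\omega+y-y')\ge\Phi(\omega)\qquad\text{for all }y\in Y(\omega),\ y'\in Y .
\end{equation}

{\em Step 1: a convex majorant of $\Phi$.}
Call a linear subspace $F$ {\em admissible} if there are $q\in F$ and a compact convex set $D\subset O$, whose affine hull is a translate of $F$, such that no maximizer of $\omega\mapsto\Phi(\omega)-q\cdot\omega$ on $D$ lies on the relative boundary of $D$.
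The subspace $\{0\}$ is admissible.
Take $F$ admissible of maximal dimension.
After translating $X$ and $O$, we may assume that $D\subset F$.
Let $V=F^\perp$, and let $\pi$ be the orthogonal projection onto $V$.

For small $\rho>0$ and all $\zeta\in V$ with $|\zeta|\le2\rho$, the set $D+\zeta$ lies in $O$, and the maximum
\[
\varphi(\zeta)=\max_{\omega\in D+\zeta}\big(\Phi(\omega)-q\cdot\omega\big)
\]
is attained only at distance more than $\rho$ from its relative boundary.
The function $\varphi$ is convex.
Otherwise, there would be a segment $\Sigma$ and a vector $q'$ parallel to it such that $\varphi(\zeta)-q'\cdot\zeta$ is not maximal on $\Sigma$ at either endpoint.
Then $D+\Sigma$ and $q+q'$ would give a larger admissible subspace.

Extend $\varphi$ to a convex Lipschitz function on $V$, and set $G(\omega)=q\cdot\omega+\varphi(\pi\omega)$.
Let $Q$ be the closed ball of radius $\rho$ in $V$.
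Then $\Phi\le G$ on the convex set $D+2Q$.
For each $\zeta\in Q$, choose a maximizer $\omega(\zeta)$.
We have $\Phi=G$ at $\omega(\zeta)$, and $D+2Q$ contains the ball of radius $\rho$ centered at $\omega(\zeta)$.

From now on, $\zeta$ is a point of $Q$ at which $\varphi$ is differentiable, and $e(\zeta)=DG(\omega(\zeta))$.
If $z\in E$ is nearest to $\omega=\omega(\zeta)$, then $-|\cdot-z|\le G$ near $\omega$, with equality at $\omega$.
Hence $e(\zeta)=(z-\omega)/|z-\omega|$.
So $z$ is unique, and $Y(\omega)=\{y\in Y\mid y+z\in X\}$.
It remains to show that, for almost every $\zeta$, the function $y\mapsto e(\zeta)\cdot y$ takes finitely many values on $Y(\omega(\zeta))$.

{\em Step 2: separation of midpoints.}
To a pair $(\zeta,y)$ with $y\in Y(\omega(\zeta))$, attach the point $m=y+\omega(\zeta)/2$.
These points form a bounded set, which can be covered by finitely many sets of diameter $\rho$.
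So we may fix one such set and consider only the pairs for which $m$ belongs to it.
Fix $t>0$, and call $\pi m+\frac14S(\zeta)$ the {\em cell} of the pair.
We claim that if the cells of $(\zeta_1,y_1)$ and $(\zeta_2,y_2)$ meet, then:
\begin{itemize}
\item[(a)] $\zeta_1$ and $\zeta_2$ are neighbors;
\item[(b)] if $\zeta_1=\zeta_2=\zeta$, then $|e(\zeta)\cdot(y_1-y_2)|\le t$.
\end{itemize}
Write $\omega_i=\omega(\zeta_i)$, and let $\bar\omega$ and $\bar\zeta$ be the midpoints of $\omega_1,\omega_2$ and of $\zeta_1,\zeta_2$.
The vector $u=m_1-m_2$ has norm at most $\rho$, so $\bar\omega\pm u\in D+2Q$.
Moreover $\omega_1+y_1-y_2=\bar\omega+u$ and $\omega_2+y_2-y_1=\bar\omega-u$.
By~\eqref{eq:cross},
\begin{equation}\label{eq:cross2}
G(\omega_1)\le G(\bar\omega+u),\qquad G(\omega_2)\le G(\bar\omega-u).
\end{equation}
Since the cells meet, $\pi u=(u_1+u_2)/4$ with $u_i\in S(\zeta_i)$.
Then $\bar\zeta\pm\pi u=\frac12\bar\zeta+\frac14(\zeta_1\pm u_1)+\frac14(\zeta_2\pm u_2)$.
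Adding the inequalities~\eqref{eq:cross2} and using convexity, we get
\[
\varphi(\zeta_1)+\varphi(\zeta_2)\le\varphi(\bar\zeta+\pi u)+\varphi(\bar\zeta-\pi u)\le\varphi(\bar\zeta)+\tfrac12\big(\varphi(\zeta_1)+\varphi(\zeta_2)+t\big),
\]
which is (a).
In case (b), we have $u=y_1-y_2$ and $\omega_1=\omega_2=\bar\omega$.
The two numbers $G(\bar\omega\pm u)-G(\bar\omega)\mp e(\zeta)\cdot u$ are nonnegative, and their sum is $\Delta(\zeta,\pi u)\le t$.
Together with~\eqref{eq:cross2}, this gives $\mp e(\zeta)\cdot u\le t$.

{\em Step 3: counting.}
If $V=\{0\}$, all cells coincide, and (b) with $t\to0$ finishes the proof.
Let $\nu=\dim V\ge1$.
Let $Q_{N,t}$ be the set of $\zeta$ which belong to $N$ pairs $(\zeta,y)$ whose values $e(\zeta)\cdot y$ differ pairwise by more than $t$.
Take $\mathcal E$ from Lemma~\ref{lem:cover}, and choose a maximal family of points $\zeta_i\in Q_{N,t}\setminus\mathcal E$ no two of which are neighbors.
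It is finite, since close points are neighbors.

Each $\zeta_i$ comes with $N$ cells.
By (a) and (b), all these cells are disjoint.
They lie in a ball of radius $2\rho$, so $N\,4^{-\nu}\sum_i|S(\zeta_i)|\le|2Q|$.
By maximality and Lemma~\ref{lem:cover}, the sets $\zeta_i+156\,\kappa^{-1}S(\zeta_i)$ cover $Q_{N,t}\setminus\mathcal E$.
Therefore
\[
|Q_{N,t}|\le C\kappa+\frac{(624/\kappa)^\nu\,|2Q|}{N}.
\]
The sets $Q_{N,t}$ increase as $t$ decreases to $0$, so their union satisfies the same bound.
This union contains every $\zeta$ for which $e(\zeta)\cdot y$ takes infinitely many values.
Letting $N\to\infty$ and then $\kappa\to0$ shows that these points form a null set.
\end{proof}

\subsection{Induction on the dimension}

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Suppose that $Z=I\cap J$ is compact and nonempty.
If $d=0$, then $M$ is a point and $H$ is a number with $c\le H\le c'$, which is absurd.
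Let $d\ge1$, and assume that the theorem holds in dimension $d-1$.
Let $(v_i)$ and $(v_j')$ be the sequences of Definition~\ref{def:dom} for $J$ and $I$, and put $c''=(c+c')/2$.

Choose $\rho>0$ such that the compact sets $K_j=\{\dist(\cdot,Z)\le j\rho\}$ lie in $U$ for $j\le4$.
Set
\[
J_0=J\cap K_4,\qquad J_1=\{y\in J_0\mid\dist(y,Z)\ge\rho\},\qquad \delta_0=\dist(\cdot,J_0),\qquad\delta_1=\dist(\cdot,J_1),
\]
with $\delta_1=\infty$ if $J_1$ is empty.
The compact sets $J_1$ and $I\cap K_4$ are disjoint.
So we can fix $s>0$ with
\[
10s<\rho,\qquad10Ls<c-c'',\qquad\delta_1>5s\ \text{ on }I\cap K_4 .
\]

{\em Step 1: a dominion of} \MIN\ {\em close to $J_0$ and disjoint from it.}
Let $\mathcal T=\{\delta_0\le s\}\cup\{\delta_1\le3s\}$.
Let $w_k,w_k'$ be given by Lemma~\ref{lem:tools}(ii) for the level $c''$ and the obstacles
\[
\psi_k^-=-k\dist(\cdot,\mathcal T)\ \le\ \psi_k^+=-k(\delta_0-4s)^+ .
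\]
As in energy games~\cite{BFL08}, one may think of $w'_k$ as the initial credit which \MAX\ needs in order to sustain the rate $c''$ until the state reaches $\mathcal T$.
In $U'=\{\delta_0<4s\}$, the function $w_k'$ is a $c''$-certificate of \MIN\ wherever it is positive.
Passing to a subsequence, Lemma~\ref{lem:extract} gives a $c''$-dominion $I'$ of \MIN\ in $U'$.
Since $w_k'=0$ on $\mathcal T$,
\begin{equation}\label{eq:away}
\delta_0\ge s\quad\text{and}\quad\delta_1\ge3s\qquad\text{on }I' .
\end{equation}
We claim that $I'$ meets $\{\delta_0\le2s\}$.

Suppose not.
Then there is $C\ge0$ such that $w_k\ge-w_k'\ge-C$ on $\{\delta_0\le2s\}$ for all $k$.
For $y\in K_3$, set $\hat v(y)=\max_{|\xi|\le3s/2}v_i(y+\xi)$.
By compactness, we can fix $i$ so large that $\hat v>C+1$ where $\delta_0\le5s/4$, and $\hat v=0$ where $\delta_0\ge2s$.
Define a u.s.c.\ function on $K_3$ by
\[
W_k=\max(w_k,\ \hat v-C-1)\ \text{ where }\delta_0\le2s,\qquad W_k=w_k\ \text{ elsewhere}.
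\]
It is a $c''$-certificate of \MAX\ at every interior point $y$ of $K_3$ such that
\begin{equation}\label{eq:good}
\delta_1(y)>4s\quad\text{and}\quad W_k(y)>-ks/4 .
\end{equation}
Indeed, if $W_k(y)>w_k(y)$, then $\hat v(y)>0$, so $\delta_0(y)<2s$ and $D^+W_k(y)\subset D^+\hat v(y)$.
By Lemma~\ref{lem:tools}(iii), $H(y,\cdot)\ge c-3Ls/2\ge c''$ on this set.
If $W_k(y)=w_k(y)$, then $D^+W_k(y)\subset D^+w_k(y)$, and $\delta_0(y)>5s/4$ because $w_k\le0$.
In this case $\dist(y,\mathcal T)\ge s/4$, so $w_k(y)>\psi_k^-(y)$, as required.

Fix $j$ so large that $v_j'=0$ on $K_3\cap\{\delta_1\le5s\}$, and that $v_j'>\sup v_i$ at some point within distance $s$ of $Z$.
At that point $W_k>0$.
Then fix $k$ with $ks/4>\sup v_j'$, and let $\bar y$ maximize $W_k+v_j'$ on $K_3$.
The maximum exceeds $\sup v_i$, which is nonnegative and bounds $W_k$ from above.
Hence $v_j'(\bar y)>0$, $\delta_1(\bar y)>5s$ and $W_k(\bar y)>-ks/4$.
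The last inequality and $w_k\le\psi_k^+$ force $\delta_0(\bar y)\le5s$.
So a point of $J_0$ nearest to $\bar y$ is not in $J_1$, and $\bar y\in K_2$.
By~\eqref{eq:good}, Lemma~\ref{lem:tools}(i) applies at $\bar y$.
It gives $c''\le c'$, a contradiction which proves the claim.

{\em Step 2: bringing the two sets into flat contact.}
We now lift all sets and functions to $\R^d$.
Let $X$ and $Y$ be the lifts of the compact sets $J_0$ and $I'\cap\{\delta_0\le3s\}$, and let $E=X-Y$.
By Step~1, $s\le\dist(0,E)\le2s$.
Take a closed ball which contains a $\Lambda$-translate of each pair $(x,y)\in X\times Y$ with $|x-y|\le3s$.
Apply Theorem~\ref{thm:flat} to the parts of $X$ and $Y$ in this ball.
We obtain a point $\omega$ with $|\omega|<s/4$, which has a unique nearest point $z$ in $E$.
Write $z=\omega+2Re$ with $R>0$ and $|e|=1$.
Then $|\omega|+2R<5s/2$, and the set
\[
\Gamma=\{y+Re\mid y\in Y,\ y+z\in X\}
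\]
is of the form $\Gamma_0+\Lambda$, where $\Gamma_0$ is nonempty and compact and $e\cdot\Gamma_0$ is finite.

Fix a hyperplane $\Pi$ orthogonal to $e$ which meets $\Gamma$, and let $\Lambda'=\Lambda\cap e^\perp$.
We record three facts.
\begin{itemize}
\item[(A)] $\Gamma\cap\Pi$ is compact modulo $\Lambda'$.
\item[(B)] For small $\rho'>0$, every point of $\Gamma$ within distance $3\rho'$ of $\Gamma\cap\Pi$ lies in $\Pi$.
\item[(C)] For every $\eta>0$, there is $\sigma(\eta)>0$ with the following property.
If $x\in X$, $y\in Y$ and $m\in\R^d$ satisfy $|x-\omega-m|\le R+\sigma(\eta)$ and $|y-m|\le R+\sigma(\eta)$, then
\[
|x-\omega-m-Re|<\eta,\qquad|y-m+Re|<\eta,\qquad\dist(m,\Gamma)<\eta .
\]
\end{itemize}
For (A), the elements $\lambda\in\Lambda$ such that $\Gamma_0+\lambda$ meets $\Pi$ give finitely many values of $e\cdot\lambda$, so they lie in finitely many cosets of $\Lambda'$.
Fact (B) follows from (A), because each bounded part of $\Gamma$ lies in finitely many hyperplanes parallel to $\Pi$.
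For (C), by compactness modulo $\Lambda$, it suffices to examine the limiting case $\sigma=0$.
Then $|x-y-\omega|\le2R$, so $x-y=z$.
The vectors $x-\omega-m$ and $m-y$ have norm at most $R$ and sum $2Re$, so both equal $Re$, and $m\in\Gamma$.

{\em Step 3: only tangent velocities matter.}
Let $\mu=\min_a\max_bf^{ab}\cdot e$.
Let $A^*$ be the set of actions attaining the minimum, and $B_a^*$ the set of actions attaining $\max_bf^{ab}\cdot e$.
Let $H^*$ be given by~\eqref{eq:H} with these smaller action sets.
The action sets are finite and the payments are bounded.
Hence there are $\eta\in(0,R/4)$ and $t_0>0$ such that, for all $y$ and all $p$ in
\[
\mathcal C=\{t\xi\mid t\ge t_0,\ |\xi-Re|\le2\eta\},
\]
we have $H(y,p)=H^*(y,p)$.
If $\mu\ne0$, we can also require that $H(y,p)$ has the sign of $\mu$ and absolute value larger than $|c|+|c'|$ for $p\in\mathcal C$.

Let $\sigma_1=\min(\sigma(\eta),s/4)$.
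Fix $\rho'\le\sigma_1/2$ as in (B), and then $R'$ with $R<R'<R+\min(\sigma_1,\sigma(\rho'))$.
Let $O=\{\dist(\cdot,\Gamma)<2\rho'\}$.
For $m\in O$, the closed balls of radius $R+\sigma_1$ centered at $m+\omega$ and at $m$ contain, respectively, points $x\in X$ and $y\in Y$ with $x-y=z$.
By~\eqref{eq:away} and $|z|<3s$, we have $x\notin J_1$, so $x\in K_1$.
Every point of either ball is at distance at most $|\omega|+2R+2\sigma_1<3s$ from $x$.
So both balls lie in $K_2\cap\{\delta_0\le3s\}$.
This set is compact modulo $\Lambda$ and is contained in $U\cap U'$.
On it, $J$ coincides with $X$ and $I'$ coincides with $Y$.

Let $(v''_k)$ be the sequence of Definition~\ref{def:dom} for $I'$.
For $m\in O$, define
\[
V_k(m)=\max_{|\xi|\le R'}\big(v_k(m+\omega+\xi)-t_0|\xi|^2\big),\qquad
V'_k(m)=\max_{|\xi|\le R'}\big(v''_k(m+\xi)-t_0|\xi|^2\big).
\]
These functions are bounded, u.s.c.\ and $\Lambda$-periodic.
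Since $R'>R$, both tend to infinity at every point of $\Gamma$.

Suppose that $V_k(m)>0$, and let $\xi$ be a maximizer.
By Definition~\ref{def:dom}(iii), the distance from $m+\omega+\xi$ to $X$ tends to $0$ as $k\to\infty$, uniformly in $m\in O$.
For large $k$, we can thus apply (C) to a nearest point of $X$ and to the point $y$ above, and we get $|\xi-Re|\le2\eta$.
By Lemma~\ref{lem:tools}(iii), every $p\in D^+V_k(m)$ lies in $\mathcal C$ and satisfies
\begin{equation}\label{eq:tan1}
H^*(m,p)=H(m,p)\ge c-3Ls .
\end{equation}
In the same way, if $k$ is large and $V'_k(m)>0$, then every $p\in D^+V'_k(m)$ satisfies $-p\in\mathcal C$ and
\begin{equation}\label{eq:tan2}
H^*(m,-p)=H(m,-p)\le c''+3Ls .
\end{equation}
A bounded u.s.c.\ function which is positive somewhere has a nonempty superdifferential at some point where it is positive.
The right-hand sides of~\eqref{eq:tan1} and~\eqref{eq:tan2} lie in $[c',c]$.
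So~\eqref{eq:tan1} excludes $\mu<0$, and~\eqref{eq:tan2} excludes $\mu>0$.
Hence $\mu=0$, and all the velocities appearing in $H^*$ are parallel to $\Pi$.

{\em Step 4: restriction to $\Pi$.}
We can now regard $H^*$ as a polyhedral Hamiltonian on $\Pi/\Lambda'$, which has dimension $d-1$.
Restrict $V_k$ and $V_k'$ to
\[
U^*=\{m\in\Pi\mid\dist(m,\Gamma\cap\Pi)<2\rho'\}/\Lambda' .
\]
By Lemma~\ref{lem:tools}(iv) and Lemma~\ref{lem:extract}, they yield a $(c-3Ls)$-dominion $J^*$ of \MAX\ and a $(c''+3Ls)$-dominion $I^*$ of \MIN\ in $U^*$.
Both contain $(\Gamma\cap\Pi)/\Lambda'$.

If $m\in I^*\cap J^*$, then the closed balls of radius $R'$ centered at $m+\omega$ and at $m$ meet $X$ and $Y$, respectively.
By (C), $m$ is within distance $\rho'$ of a point of $\Gamma$.
By (B), this point lies in $\Pi$.
By (A), the relatively closed set $I^*\cap J^*$ is therefore contained in a compact subset of $U^*$.
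So it is compact and nonempty.
As $c-3Ls>c''+3Ls$, this contradicts the induction hypothesis.
\end{proof}

\section{Comparison with earlier results and illustrative examples}\label{sec:compar}

\subsection{Ergodicity conditions}
The hypergraph condition of~\cite{AGH15} depends only on the behavior of the Shapley operator at infinity.
For translation invariant differential games, the corresponding object is the {\em recession Hamiltonian} $\hat H(p)=\min_a\max_bf^{ab}\cdot p$.
The fast game is ergodic for all payments exactly when the continuous periodic solutions of $\hat H(Dw)=0$ are constant, or equivalently when the players have no disjoint dominions~\cite{Hoc21}.
In that case, the convergence of $u^\eps$ follows from~\cite{AB03,AB10}, and the limit is independent of $y$ and solves an effective equation.

Theorem~\ref{thm:main} covers the remaining case, under (P).
It gives less information than the ergodic theory: we obtain neither an effective equation for the limit nor a rate of convergence.
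Theorem~\ref{thm:mean} is a pointwise version of the characterization of the ergodic constant by subsolutions and supersolutions~\cite[Th.~4]{AB03}.
Allowing the value $-\infty$ lets each player confine the state to a dominion.

\subsection{Limit values without ergodicity}
The results of~\cite{Car10} are confined to dimension two, and those of~\cite{QR11} to one player.
They do not require (P), so they are not contained in ours.
In discrete time, Venel~\cite{Ven15} obtained a uniform value for games with finitely many actions and commuting deterministic transitions which are nonexpansive for the $\ell^1$ norm.
As he notes, this excludes general rotations.
These works concern the limit value, and not the convergence of a two-scale game such as~\eqref{eq:HJ}.

\subsection{A nonergodic game without rational resonance}
The simplest obstruction to ergodicity is a nonzero $k\in\Z^n$ such that $\hat H(k)=\hat H(-k)=0$.
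Then each player can keep $k\cdot y$ constant.
The following example shows that there are other obstructions.

Let $\alpha,\beta,\alpha',\beta'\in(0,\frac12)$ be such that $1,\alpha,\beta,\alpha',\beta'$ are rationally independent.
In $\R^3$, with standard basis $e_1,e_2,e_3$, set
\begin{gather*}
w_1=(\alpha,\beta,0),\qquad w_2=w_1-e_1,\qquad w_3=w_1-e_2,\\
v_1=(0,\alpha',\beta'),\qquad v_2=v_1-e_2,\qquad v_3=v_1-e_3 .
\end{gather*}
The function
\[
\hat H(p)=\min_j|w_j\cdot p|-\min_i|v_i\cdot p|
=\min_{j,\ \sigma\in\{\pm1\}^3}\ \max_{i,\ \tau\in\{\pm1\}}(\tau w_j+\sigma_iv_i)\cdot p
\]
comes from a game with finitely many actions.
It is even and changes sign, so it is neither convex, concave nor coercive.
If $\hat H(k)=0$ with $k\in\Z^3$, then $\alpha k_1+\beta k_2\pm(\alpha'k_2+\beta'k_3)$ is an integer for some choice of sign, and so $k=0$.

Let $I\subset\T^3$ be the union of the three segments $[0,w_j]$, and $J$ the union of the three segments $e_2/2+[0,v_i]$.
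Their lifts consist of interlocked honeycombs.
The set $I$ lies in $\{y_3=0\}$ and meets $\{y_1=0\}$ only at $0$.
The set $J$ lies in $\{y_1=0\}$ and meets $\{y_3=0\}$ only at $e_2/2$.
So they are disjoint, and there is a Lipschitz payment $r:\T^3\to[0,1]$ with $r=1$ on $J$ and $r=0$ on $I$.

Let $v=0$ on $J$ and $v=-\infty$ elsewhere.
At an interior point of an edge, every $p\in D^+v$ is orthogonal to this edge.
At a vertex, it is orthogonal to all three edges, because $(1-\alpha'-\beta')v_1+\alpha'v_2+\beta'v_3=0$.
In both cases $\hat H(p)\ge0$, so \MAX\ secures $1$ on $J$.
In the same way, \MIN\ secures $0$ on $I$.
By Theorem~\ref{thm:mean}, the uniform value exists at every state.
It equals $1$ on $J$ and $0$ on $I$, so the game is not ergodic.

\subsection{Assumption (P) cannot be dropped}
The next example has oscillations in the spirit of~\cite{Vig13,Zil16}.
Let $q_1=1/4$ and $q_{k+1}=q_k^3$.
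Choose a Lipschitz function $\vartheta$ on $[0,\infty)$ such that $|\vartheta(q)|\le q$, $\vartheta(q)=(-1)^kq$ on $[q_k^2,q_k]$, and $\vartheta=0$ on $[1,\infty)$.
Define
\[
\hat H(p_1,p_2)=|p_2|\,\vartheta(|p_1|/|p_2|),\qquad\hat H(p_1,0)=0 .
\]
This function is Lipschitz and positively homogeneous.
By~\cite{ES84}, it can be written as $\min_a\max_bf^{ab}\cdot p$ with compact action spaces.

Let $V(s)=\sin2\pi s$.
Let $\beta\ge0$ be smooth, $1$-periodic, not identically zero, and such that the derivatives of $V_\pm=V\pm\beta$ do not vanish on the support of $\beta$.
Consider $\partial_tu^\eps=\eps^{-1}\hat H(Du^\eps)+r(y)$ on $\T^2$, with $u^\eps(0,\cdot)=0$ and
\[
r(y)=V_+(y_2)-2\beta(y_2)\cos^22\pi y_1=V_-(y_2)+2\beta(y_2)\sin^22\pi y_1 .
\]
Take $\eps=q_k^{3/2}$ with $k$ even, and let $w(y)=V_+(y_2+\frac{q_k}{2\pi}\sin2\pi y_1)$.
Since $\vartheta(q)\ge q-2q_k^2$ on $[0,q_k]$, there is $c>0$ such that, for large $k$,
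\[
\eps^{-1}\hat H(Dw)\ge c\,q_k^{-1/2}\beta(y_2)\,|\cos2\pi y_1|-O(q_k^{1/2}).
\]
Hence $(t,y)\mapsto t\,w(y)$ is a subsolution for $q_k^{1/4}\le t\le1$, up to an error $o(1)$.
At time $q_k^{1/4}$, both this function and $u^\eps$ are $o(1)$.
By comparison, $u^\eps(1,y)\ge V_+(y_2)-o(1)$.
For odd $k$, the function $w(y)=V_-(y_2+\frac{q_k}{2\pi}\cos2\pi y_1)$ gives in the same way $u^\eps(1,y)\le V_-(y_2)+o(1)$.

So $u^\eps(1,y)$, which is the normalized value in horizon $1/\eps$, has no limit where $\beta(y_2)>0$.
The conclusions of Theorems~\ref{thm:main} and~\ref{thm:mean} thus fail for general compact action spaces, even when $n=2$.
We do not know whether they hold when the action spaces and $f$ are only assumed to be semialgebraic.

\end{document}
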